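# Exact approximation thresholds in the case against accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock showed that learning function-free Horn clauses becomes intractable, unless NP ⊆ ZPP, when the accuracy is completed by any of seven constraints, even if the number of clauses is unbounded. His theorem concerns exact optimization. We determine the best polynomial-time approximation ratio for each of the seven problems, for every value of the parameters, assuming only P ≠ NP. Four ratios are finite and explicit. Under a recall constraint, error ε cannot be distinguished from error 1 − ε. Under either size constraint, error 0 cannot be distinguished from error 1/2 − ε. The five constraints on errors are cases of a dichotomy that covers every requirement on the confusion matrix: one algorithm, based on minimum cuts, is optimal for all of them up to an arbitrarily small tolerance. The lower bound in the dichotomy uses a recent theorem of Jansen and Ohnesorge on layered graphs. We also obtain the exact boundary of tractability in ROC space, the threshold for the product of the class accuracies, and a polynomial algorithm for the $F_\beta$ statistic, whose complexity Nock left open.

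## 1. Introduction

A classifier is usually judged by its accuracy. This measure is misleading when one class is rare or when the two kinds of mistake have different costs [12,20]. Practitioners therefore add constraints to it, or replace it by ROC analysis or by another score.

Nock [15] studied the computational price of these remedies in Inductive Logic Programming (ILP). His main theorem [15, Theorem 5] states that minimizing the error under any of seven constraints is hard unless NP ⊆ ZPP, with no limit on the number of clauses. He also proved hardness for reaching a given ROC point, and for reaching a product $\gamma$ of the class accuracies when $\gamma<175/41616$. These results do not say how close to the optimum an efficient learner can come.

We answer this question for the same three families of criteria. First, we give the optimal approximation ratio under each of the seven constraints. Then, we determine exactly which ROC points can be reached efficiently when a better point is known to exist. Finally, we separate the continuous monotone scores into those that can be maximized exactly and those that have no approximation scheme.

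Apart from the two size constraints, everything follows from one principle. The convex hull of the achievable confusion matrices can be computed, together with monotone paths of classifiers that span it. Conversely, for *every* monotone path, it is NP-hard to tell whether the achievable matrices fill its convex hull or stay close to the path.

Several ingredients are known. Our algorithm combines maximum-weight closures [19,5], Sidney's decomposition [23], and the enumeration of heavy items used in knapsack schemes. The ROC convex hull is due to Provost and Fawcett [20], and the reduction of $F_\beta$ to cost-sensitive classification appears in [18].

On the negative side, the closest combinatorial problems are the partially ordered knapsack, which is strongly NP-hard [10], and the biclique problems, for which Manurangsi [14] obtained strong gaps from the Small Set Expansion Hypothesis. Conditional theorems that turn integrality gaps into hardness are known for other constraint problems [13,6]. Our reduction starts from a layered graph problem introduced for scheduling by Bazzi and Norouzi-Fard [3], after Bansal and Khot [2]. Its hardness is due to Jansen and Ohnesorge [9], and we claim no new result on that problem or on bicliques. What we add is the reduction for arbitrary paths, the matching algorithm, and the resulting thresholds.

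For size constraints, the connection with covering problems goes back to Haussler [7]. Hardness of weak learning is known for monomials [4], for DNF with a constant number of terms [11], and for short programs [8]. One of our gadgets follows the Label Cover constructions of [4,11] and the secret-sharing viewpoint of [8]. Nock's constraints need further arguments, because his size budget may be any fixed fraction of the number of predicates.

Section 2 fixes the formalism, Section 3 presents the criteria and the tools, and Section 4 states the results. Appendix A contains the general reduction and algorithm. Appendix B treats the individual criteria.

## 2. Learnability and ILP

We work in the fragment used in [15]. There are $n$ unary predicates $a_1,\dots,a_n$. An example has a class, a positive rational weight, and a *description*, which is the set of predicates true of it. Two examples may share a description, whatever their classes. The weights in a sample sum to 1. The positive and negative examples have total weights $P>0$ and $N>0$.

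A clause
$$q(X)\leftarrow \bigwedge_{i\in B}a_i(X)$$
covers the examples whose description contains every predicate of its body. A *hypothesis* is a nonempty set of clauses, of any size. It accepts the examples covered by at least one of its clauses. The clause with an empty body accepts everything and is denoted $h_\top$.

The *cells* of a sample are its distinct descriptions, together with the full description $\{a_1,\dots,a_n\}$. They are ordered by inclusion. A hypothesis accepts a nonempty upward closed set of cells, or *up-set*. Conversely, every nonempty up-set is obtained by writing one clause for each of its cells.

The *confusion matrix* of $h$ consists of the weights $TP,FP,FN,TN$ of its true and false positives and negatives. Once $N$ and $P$ are fixed, we identify it with the point
$$z(h)=(x,y)=(FP,FN)\in[0,N]\times[0,P].$$
The error is $e=x+y$, and $z(h_\top)=(N,0)$. The rates are $FPR=x/N$, $FNR=y/P$, $TNR=1-FPR$ and $TPR=1-FNR$. Distances are in the maximum norm. The words "open" and "closed" refer to the space of all confusion matrices with $N,P>0$.

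## 3. Replacement criteria and the hardness technique

### 3.1. Extending the accuracy

Fix rationals $0<\zeta<1$ and $\nu>0$. With denominators cleared, the seven constraints of [15] are:

1. $|FP-FN|\le\zeta(FP+FN+\nu)$;
2. $FN\le\zeta$;
3. $\zeta\,FN\le FP$;
4. $FP\le\zeta(TP+FP)$, a bound on the precision;
5. $FN\le\zeta(TP+FN)$, a bound on the recall;
6. the bodies of $h$ use at most $\zeta n$ distinct predicates;
7. the bodies of $h$ contain at most $\zeta n$ occurrences of predicates.

A hypothesis or point is *feasible* if it satisfies the constraint under consideration.

**Problem 1.** For which $R$ can we find in polynomial time a feasible hypothesis, whenever there is one, whose error is at most $R$ times the least feasible error?

### 3.2. Replacing the accuracy: the ROC analysis

**Problem 2.** Some hypothesis has $FPR\le\alpha$ and $FNR\le\beta$. For which $\alpha',\beta'$ can we find one with $FPR\le\alpha'$ and $FNR\le\beta'$?

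### 3.3. Replacing the accuracy by a single criterion

A *criterion* is a real function $\Gamma$ of the confusion matrix, to be maximized. It is *monotone* if, for fixed $N$ and $P$, it is nonincreasing in $FP$ and in $FN$.

**Problem 3.** Which criteria can be maximized in polynomial time? How well can $TPR\times TNR$ be approximated?

### 3.4. Basic tools

**Definition 1.** A *path* $K$ consists of class weights $N,P$ and a polygonal line through points $z_i=(x_i,y_i)$ of $[0,N]\times[0,P]$, $0\le i\le m$, such that
$$x_0\le\dots\le x_m,\qquad y_0\ge\dots\ge y_m.$$
We write $\operatorname{conv}K$ for its convex hull and put $K^+=K\cup\{(N,0)\}$. The *corner path* from $(x,y)$ to $(x',y')$ has vertices $(x,y),(x',y),(x',y')$.

A *layered graph* has disjoint vertex sets $V_1,\dots,V_m$, and each arc goes from some $V_i$ to $V_{i+1}$. The density of $S\subseteq V_i$ is $|S|/|V_i|$. We use the following result in the formulation of [3, Hypothesis 5], weakened to what we need.

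**Theorem 2** (Jansen and Ohnesorge [9, Lemma 15]). *For every $m\ge2$ and $\delta>0$ there is an integer $Q\ge1/\delta$ for which it is NP-hard to distinguish the following kinds of graphs with $m$ layers.*

- *Yes: each $V_i$ has a partition into blocks $V_{i,1},\dots,V_{i,Q}$. For every $j$, the union of the first $j$ blocks has density within $\delta$ of $j/Q$. Every arc from $V_{i,j}$ to $V_{i+1,j'}$ has $j\le j'$.*
- *No: any two sets of density at least $\delta$ in consecutive layers are joined by an arc.*

The proof in [9] uses a result of Bonnet that builds on the hardness of Uniform Sparsest Cut [16]. Theorem 2 is our only recent external ingredient, and all our lower bounds for confusion-matrix criteria depend on it. The algorithms and the results on constraints 6 and 7 do not.

## 4. Results

The central statement does not mention any particular criterion.

**Theorem 3.**

(a) *For every fixed integer $r\ge1$, one can compute from a sample, in polynomial time, a list $L_r$ of hypotheses that contains $h_\top$ and has the following property. For every hypothesis $h$, there is a path $K$ with vertices in $z(L_r)$ such that $z(h)\in\operatorname{conv}K$ and consecutive vertices are at distance at most $e(h)/r$.*

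(b) *For every path $K$ with rational data and every $\varepsilon>0$, it is NP-hard to distinguish the following kinds of samples with the class weights of $K$.*

- *Yes: every point of $\operatorname{conv}K$ is within $\varepsilon$ of $z(h)$ for some single clause $h$.*
- *No: for every hypothesis $h$, of any size, $z(h)$ is within $\varepsilon$ of $K^+$.*

The two parts match. In the next theorem, $Y$ describes what is promised and $Z$ what is requested.

**Theorem 4** (dichotomy). *Let $Y$ be an open set and $Z$ a closed set of confusion matrices.*

(i) *Suppose that some path $K$ has $\operatorname{conv}K\cap Y\ne\emptyset$ and $K^+\cap Z=\emptyset$. Then it is NP-hard to distinguish samples in which a single clause has its matrix in $Y$ from samples in which no hypothesis has its matrix in $Z$.*

(ii) *Suppose that there is no such path. Then, for every $\varepsilon>0$, a polynomial-time algorithm finds a hypothesis with matrix within $\varepsilon$ of $Z$ whenever some hypothesis has its matrix in $Y$.*

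### 4.1. Extending the accuracy

The first constraint needs some notation. Put $\gamma_0=\zeta\nu/(1-\zeta)$. For $\gamma_0<s\le1$, let $c=((1+\zeta)s+\zeta\nu)/2$, so that $\gamma_0<c<s$, and let
$$
\varphi(s)=\begin{cases}c&\text{if }c\le\frac12,\\[4pt]
s-\dfrac{2(1-s)(s-c)}{2(1-s)+(1+\zeta)(s-c)}&\text{if }c>\frac12.\end{cases}
$$
Define $R_1=\sup_{\gamma_0<s\le 1} s/\varphi(s)$ if $\gamma_0<1$, and $R_1=1$ otherwise. Define also
$$
R_2=\max\Big\{1,\frac{1-\zeta}{\zeta}\Big\},\qquad
R_3=\frac{1+2\zeta}{1+\zeta},\qquad
R_4=\max\Big\{\frac{\zeta}{1-\zeta},\frac{1-\zeta}{\zeta}\Big\}.
$$

**Theorem 5.** *Fix $\zeta$, $\nu$ and $\varepsilon>0$.*

(i) *Under constraint $a\in\{1,2,3,4\}$, the most accurate feasible member of $L_r$ achieves ratio $R_a+\varepsilon$, for a large enough constant $r$. If $R_a=1$, it is optimal.*

(ii) *Under the same constraints, achieving any fixed ratio $R$ with $1\le R<R_a$ is NP-hard. This holds even if the output is compared only with the best feasible single clause.*

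(iii) *Under constraint 5, it is NP-hard to distinguish whether some feasible single clause has error at most $\varepsilon$, or every feasible hypothesis has error at least $1-\varepsilon$.*

(iv) *Under constraint 6 or 7, it is NP-hard to distinguish whether some feasible hypothesis has error $0$, or every feasible hypothesis has error at least $1/2-\varepsilon$.*

In particular, no finite ratio is achievable for constraints 5, 6 and 7 unless P = NP.

We have $c\le\varphi(s)<s$ for $s<1$. Hence $R_1>1$ exactly when $\nu<(1-\zeta)/\zeta$, and $R_1\to2/(1+\zeta)$ as $\nu\to0$. Also, $R_2>1$ exactly when $\zeta<1/2$. These are the ranges given in [15, Theorem 5], which are therefore best possible.

Theorem 5 thus strengthens every case of Nock's theorem, with one necessary exception. For $\zeta=1/2$, constraint 4 reads $e\le P$, and the problem is polynomial. This value has to be excluded from [15, Theorem 5(iv)], whose proof is not written out there.

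### 4.2. Replacing the accuracy: the ROC analysis

**Theorem 6.** *For rationals $\alpha,\beta,\alpha',\beta'\in(0,1)$, Problem 2 is solvable in polynomial time if*
$$\frac{\alpha}{\alpha'}+\frac{\beta}{\beta'}\le1,$$
*and is NP-hard otherwise.*

Nock's Theorem 6 is the case $\alpha'=\alpha$, $\beta'=\beta$. By the theorem above, a learner can always stay within twice both promised error rates, and no smaller common factor can be guaranteed.

### 4.3. Replacing the accuracy by a single criterion

Say that *mixing helps* $\Gamma$ if, for some class weights, there are points $u,v$ and a point $z$ of the segment $[u,v]$ with
$$\Gamma(z)>\max\{\Gamma(u),\Gamma(v),\Gamma(N,0)\}.$$

**Theorem 7.**

(i) *Let $0<\gamma<1$, and suppose that some hypothesis has $TPR\times TNR\ge\gamma$. The value $\max\{0,2\sqrt\gamma-1\}$ can be reached in polynomial time. Reaching any larger constant is NP-hard.*

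(ii) *If mixing does not help $\Gamma$, then $L_1$ contains a maximizer of $\Gamma$. If mixing helps a continuous monotone $\Gamma$, then maximizing $\Gamma$ within some positive additive constant is NP-hard.*

Since $\max\{0,2\sqrt\gamma-1\}<\gamma$, part (i) extends Nock's Theorem 7 from $\gamma<175/41616$ to all $\gamma<1$.

Part (ii) settles the question about $F_\beta$ in [15, Section 4.3]. The score
$$F_\beta=\frac{(1+\beta^2)TP}{\beta^2P+TP+FP}$$
is a ratio of affine functions with a positive denominator. Mixing does not help it, so it can be maximized exactly in polynomial time. The boosting criterion $2(\sqrt{TP\cdot FP}+\sqrt{FN\cdot TN})$ of [22] is concave, so it can be minimized exactly in the same way.

### 4.4. Beyond ILP

Our hypotheses are monotone DNF formulas. The No case of Theorem 3 uses only monotonicity, so it holds for all monotone classifiers.

Nock asked what happens when negative literals are allowed. For constraint 6 the full hardness remains: our No case holds for every Boolean function of at most $\zeta n$ predicates. For confusion-matrix criteria the constant gaps disappear. An unrestricted DNF can accept any set of cells, so rounding the weights and applying the knapsack dynamic program finds every achievable matrix to within $\varepsilon$.

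## 5. Conclusion

For the Horn clauses studied in [15], the price of completing or replacing the accuracy is determined by the difference between a monotone path and its convex hull. A randomized mixture of hypotheses can realize any point of the hull. A learner that must output one set of clauses can guarantee only the path, however many clauses it writes. The size constraints behave differently: even when a perfect feasible hypothesis exists, it is NP-hard to beat a fair coin by a constant.

## Appendix A. The global reduction and the matching algorithm

### A.1. Proof of Theorem 3(b)

By repeating a vertex if necessary, assume that $K$ has vertices $z_0,\dots,z_m$ with $m\ge2$. Take a graph from Theorem 2 with $m$ layers and $\delta=\min\{\varepsilon,1\}/2$. Call a set of vertices *initial* if it contains the tail of every arc whose head it contains. Let $I(v)$ be the least initial set containing $v$.

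There is a predicate $a_v$ for each vertex $v$, and one more predicate $a_*$. The description $d(v)$ consists of all predicates except the $a_u$ with $u\in I(v)$. The sample is given by the following table, where examples of weight zero are omitted.

| Description | Negative weight | Positive weight |
|---|---|---|
| full | $x_0$ | $P-y_0$ |
| $d(v)$, for $v\in V_i$ | $(x_i-x_{i-1})/\lvert V_i\rvert$ | $(y_{i-1}-y_i)/\lvert V_i\rvert$ |
| empty | $N-x_m$ | $y_m$ |

A hypothesis that accepts the empty description has $z(h)=(N,0)$. For any other $h$, let $U$ be the set of vertices $v$ such that $h$ accepts $d(v)$. An arc from $u$ to $v$ gives $d(u)\supseteq d(v)$, so $U$ is initial. If $t_i$ is the density of $U$ in $V_i$, then
$$z(h)=z_0+\sum_{i=1}^m t_i(z_i-z_{i-1}).\tag{1}$$

Conversely, every initial set $U$ arises from one clause, whose body consists of $a_*$ and the $a_u$ with $u\notin U$. This clause rejects the empty description. It covers $d(v)$ exactly when $I(v)\subseteq U$, that is, when $v\in U$.

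Since $K$ is monotone in both coordinates, changing every $t_i$ by at most $\eta$ moves the point (1) by at most $\eta$.

*Yes case.* A convex combination $\sum_j\lambda_jz_j$ has the form (1) with coefficients $\theta_i=\sum_{j\ge i}\lambda_j$, and these are nonincreasing in $i$. Let $U$ consist of the first $\lfloor Q\theta_i\rfloor$ blocks of each $V_i$. This set is initial, and $|t_i-\theta_i|\le2\delta$. Its clause is therefore within $\varepsilon$ of the given point.

*No case.* Let $h$ reject the empty description. If all $t_i<\delta$, then $z(h)$ is within $\delta$ of $z_0$. Otherwise, let $j$ be the last index with $t_j\ge\delta$. If $j>1$, no arc joins $V_{j-1}\setminus U$ to $U\cap V_j$, so $t_{j-1}>1-\delta\ge\delta$. By induction, $t_i>1-\delta$ for all $i<j$. We also have $t_i<\delta$ for all $i>j$. Thus $z(h)$ is within $\delta$ of the point $z_{j-1}+t_j(z_j-z_{j-1})$ of $K$. ∎

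### A.2. Proof of Theorem 3(a)

Write $w^+(v)$ and $w^-(v)$ for the positive and negative weights of a cell $v$, and put $w=w^++w^-$. These functions extend additively to sets.

**Lemma 8.** *Let $F$ be a set of cells of positive weight. One can compute two orderings of $F$ whose prefixes are up-sets of $F$, with the following property. For every up-set $W$ of $F$, the pair $(w^-(W),w^+(W))$ is a convex combination of the corresponding pairs for the prefixes of one of the two orderings.*

**Proof.** Assume $F\ne\emptyset$. We use Sidney's decomposition. Start from $W_0=\emptyset$. Until $F$ is reached, choose an up-set $W_j\supsetneq W_{j-1}$ that maximizes
$$\lambda_j=w^+(D_j)/w(D_j),\qquad D_j=W_j\setminus W_{j-1}.$$
This is a maximum-ratio closure problem, which minimum cuts solve in polynomial time [19,5].

The set $W_{j+1}$ was a candidate at step $j$, so $\lambda_{j+1}\le\lambda_j$. Hence the piecewise linear function $f$ through the points $(w(W_j),w^+(W_j))$ is concave.

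For any up-set $W$, the set $W_{j-1}\cup(W\cap W_j)$ is an up-set. It follows that $w^+(W\cap D_j)\le\lambda_jw(W\cap D_j)$. Because the slopes are nonincreasing,
$$w^+(W)\le\sum_j\lambda_jw(W\cap D_j)\le f(w(W)).$$
Suppose that $w^+(W)\ge w(W)w^+(F)/w(F)$. Then $(w(W),w^+(W))$ lies between the graph of $f$ and its chord. It is therefore in the convex hull of the points defining $f$.

The first ordering lists $D_1,D_2,\dots$, each by decreasing size of description. Its prefixes are up-sets and include all the $W_j$, so it handles these sets $W$. Every other $W$ satisfies $w^-(W)\ge w(W)w^-(F)/w(F)$. The same construction with the two classes exchanged handles those. ∎

Now fix $h$. The *cost* of a cell $v$ is $w^-(v)$ if $h$ accepts it, and $w^+(v)$ otherwise. Let $\tau$ be the $r$th largest cost, or $0$ if there are fewer than $r$ cells. Then $\tau\le e(h)/r$, and fewer than $r$ cells cost more than $\tau$.

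The algorithm enumerates $\tau$, these exceptional cells, and the decisions of $h$ on them. There are polynomially many guesses. Under the correct guess, every other cell with $w^+(v)>\tau$ is accepted by $h$, and every other cell with $w^-(v)>\tau$ is rejected.

Let $A$ be the upward closure of the cells thus known to be accepted, together with the full description. Let $B$ be the downward closure of the cells known to be rejected. Discard the guess if $A\cap B\ne\emptyset$. The remaining cells form a set $F$ on which $w^+,w^-\le\tau$. For every up-set $W$ of $F$, the set $A\cup W$ is a nonempty up-set of cells.

Apply Lemma 8 to $F$. For every prefix $W$ of either ordering, put in $L_r$ the hypothesis that accepts $A\cup W$. Add $h_\top$. Each ordering gives a path with steps at most $\tau$. Under the correct guess, $h$ accepts $A\cup W$ for some up-set $W$ of $F$. By the lemma, $z(h)$ lies in the convex hull of one of the two paths. ∎

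In particular, every affine function of $z(h)$ attains its minimum over all hypotheses on $L_r$.

### A.3. Proof of Theorem 4

(i) Since $Y$ is open, $Z$ is closed and $K^+$ is compact, both conditions on $K$ survive small changes of its vertices and class weights. Paths with a given number of vertices are defined by rational linear conditions, so we may assume that $K$ is rational. Apply Theorem 3(b) with a small enough $\varepsilon$.

(ii) Let $h$ have its matrix in $Y$, and let $K$ be given by Theorem 3(a) with $r\ge3/\varepsilon$. Then $K^+$ meets $Z$, so some member of $L_r$ is within $\varepsilon/3$ of $Z$. Fix in advance a finite rational set at Hausdorff distance at most $\varepsilon/3$ from $Z$. Return the member of $L_r$ closest to that set. ∎

## Appendix B. Proofs for the individual criteria

Constraints 1–5 are given by linear inequalities. Call a point *strictly feasible* if it satisfies them strictly.

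**Lemma 9.** *Suppose that $\operatorname{conv}K$ contains a strictly feasible point and a feasible point of error $\gamma$. Suppose also that every feasible point of $K^+$ has error at least $s$. Then, for every $\varepsilon>0$, it is NP-hard to distinguish whether some feasible single clause has error below $\gamma+\varepsilon$, or every feasible hypothesis has error above $s-\varepsilon$.*

**Proof.** Let $Y$ be the set of strictly feasible matrices of error below $\gamma+\varepsilon$. It meets the segment between the two given points. Let $Z$ be the set of feasible matrices of error at most $s-\varepsilon$, and apply Theorem 4(i). ∎

In the upper bounds below, $h^*$ is an optimal feasible hypothesis and $\gamma$ is its error. The path $K$ is the one that Theorem 3(a) gives for $h^*$. We write $h_0$ for a member of $L_r$ that minimizes the error over all hypotheses.

### B.1. Theorem 5, constraint 1

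Put $\kappa=\zeta\nu$ and
$$g_+=2x-(1+\zeta)e-\kappa,\qquad g_-=2y-(1+\zeta)e-\kappa.$$
A point is feasible exactly when $g_+\le0$ and $g_-\le0$. We always have $g_++g_-\le-2\kappa$. Along a path, $g_+$ is nondecreasing and $g_-$ is nonincreasing.

Every point of error at most $\gamma_0$ is feasible. If $\gamma_0\ge1$, then $h_0$ is feasible and optimal. Assume from now on that $\gamma_0<1$.

*Upper bound.* Take $r\ge1/\kappa$. The regions $g_+>0$ and $g_->0$ are disjoint, open and convex. Since $K$ is connected and its hull contains a feasible point, $K$ itself contains one. Let $s$ be the least error of a feasible point of $K$.

A segment of $K$ that contains a feasible point has a feasible endpoint. Otherwise $g_->0$ at its start and $g_+>0$ at its end, so $g_+$ would increase by more than $2\kappa$ along it. But one step changes $g_+$ by at most $2/r$. The error varies by at most $\gamma/r$ on a segment. Hence $L_r$ contains a feasible hypothesis of error at most $s+\gamma/r$, and it remains to prove $s\le R_1\gamma$.

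If $s\le\gamma_0$, or if all of $K$ is feasible, then every point of $K$ has error at least $s$, so $\gamma\ge s$. In the remaining case we show that $\gamma\ge\varphi(s)$.

Any point of $K$ with $g_+>0$ is preceded by a point with $g_+=0$. The latter is feasible, so it has $x=((1+\zeta)e+\kappa)/2\ge c$. Thus $g_+>0$ implies $x\ge c$ on $K$. Symmetrically, $g_->0$ implies $y\ge c$. All points of $K$ therefore have error at least $c$. This settles the case $c\le1/2$.

Let $c>1/2$. Since $N+P=1$, only one kind of infeasible point occurs on $K$. By symmetry, suppose it is $g_+>0$. Then $N\ge c$ and $P\le1-c$. Put
$$\mu=\frac{s-c}{2(1-s)+(1+\zeta)(s-c)},$$
so that $0<\mu\le1/(1+\zeta)$ and
$$\varphi(s)=s-2\mu(1-s)=c+\mu(1+\zeta)(s-c).$$
We claim that $e+\mu g_+\ge\varphi(s)$ on $K$.

- At a feasible point, $e\ge s$ and $y\le1-c$. Hence $g_+=(1-\zeta)e-2y-\kappa\ge-2(1-s)$, which gives the claim.
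- At an infeasible point, $x\ge c$. The function $e+\mu g_+$ is nondecreasing in $x$ and in $y$, and it equals $\varphi(s)$ at $(c,0)$.

The inequality extends to $\operatorname{conv}K$. At $z(h^*)$ we have $g_+\le0$, so $\gamma\ge\varphi(s)$.

*Lower bound.* Fix $s\in(\gamma_0,1)$. The value $s=1$ contributes only the ratio 1.

If $c\le1/2$, take $N=P=1/2$ and the corner path from $(0,c)$ to $(c,0)$. Every point on it has a coordinate equal to $c$, so feasibility forces $e\ge s$. The point $(N,0)$ is infeasible because $N\ge c>\gamma_0$. The point $(c/2,c/2)$ of the hull is strictly feasible and has error $\varphi(s)$.

If $c>1/2$, take $N=c$, $P=1-c$, and the path with vertices
$$u=(s+c-1,\,1-c),\qquad(c,\,s-c),\qquad v=(c,0).$$
Its first segment has constant error $s$. On its second segment, feasibility forces $e\ge s$. The point $u$ is strictly feasible, with $g_+(u)=-2(1-s)$, while $g_+(v)=(1+\zeta)(s-c)$. The point of $[u,v]$ where $g_+=0$ is feasible and has error $\varphi(s)$.

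In both cases, Lemma 9 excludes every ratio below $s/\varphi(s)$. ∎

### B.2. Theorem 5, constraints 2–5

Throughout, $\eta>0$ is a constant that can be taken arbitrarily small. Each lower bound is an application of Lemma 9 to a corner path with a strictly feasible endpoint.

**Constraint 2.** If $h_0$ is feasible, it is optimal. Otherwise $P>\zeta$ and $\gamma\ge e(h_0)>\zeta$, while $h_\top$ is feasible with error $N<1-\zeta$. For $\zeta\ge1/2$ this is impossible. For $\zeta<1/2$ it gives the ratio $R_2$.

For the lower bound, take $P=\zeta+\eta$ and the corner path from $(0,P)$ to $(N,0)$. Its feasible points have error at least $N=1-\zeta-\eta$. Its hull contains the feasible point $(N\eta/P,\zeta)$, whose error tends to $\zeta$.

**Constraint 3.** The function $x-\zeta y$ is nondecreasing along $K$, so the feasible vertices form a final part of $K$. This part is nonempty because $z(h^*)\in\operatorname{conv}K$. Let $s$ be the least error of a feasible vertex.

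If there is an infeasible vertex, let $z_j$ be the last one. Then
$$s\le e(z_{j+1})\le x_j+y_j+\gamma/r\le(1+\zeta)y_j+\gamma/r,$$
and all infeasible vertices have $y\ge y_j$. So every vertex, feasible or not, satisfies $x+(1+\zeta)y\ge s-\gamma/r$. The same then holds at $z(h^*)=(x^*,y^*)$. Feasibility gives $(1+\zeta)y^*\le\gamma$, and therefore
$$s-\gamma/r\le\gamma+\zeta y^*\le R_3\gamma.$$

For the lower bound, take $N=(1+\zeta)P$ and the corner path from $(0,P)$ to $(N,0)$. Its feasible points have error at least $N$. The combination of the endpoints with weight $\zeta/(1+2\zeta)$ on $(N,0)$ is feasible and has error $N/R_3$.

**Constraint 4.** With $\rho=\zeta/(1-\zeta)$, the constraint is $FP\le\rho\,TP$. It is a single linear inequality, so $L_r$ contains a feasible hypothesis. Every feasible hypothesis has error at most $\rho\,TP+FN\le\max\{1,\rho\}P$. If $h_0$ is infeasible, then in the same way $\gamma\ge e(h_0)>\min\{1,\rho\}P$. This gives the ratio $\max\{\rho,1/\rho\}=R_4$.

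For the lower bounds, take $P=(1-\zeta)/2$, so that $\rho P<N$.

- If $\rho<1$, use the corner path from $u=(0,(1-\eta)P)$ to $v=((1+\eta^2)\rho P,0)$. The feasible points of $K^+$ lie on the first segment and have error at least $(1-\eta)P$. The point $\eta u+(1-\eta)v$ is feasible, and its error tends to $\rho P$.
- If $\rho>1$, use the corner path from $u=(\eta^2,P)$ to $v=((1-\eta)\rho P,0)$. The first segment is infeasible, so the feasible points of $K^+$ have error at least $(1-\eta)\rho P$. The combination of $u$ and $v$ with weight $\eta/(\rho P)$ on $v$ is feasible, and its error tends to $P$.

**Constraint 5.** Take $P=\eta$ and the corner path from $(0,(\zeta+\eta)P)$ to $(N,0)$. Its feasible points have error at least $N=1-\eta$. Its hull contains the feasible point $(N\eta/(\zeta+\eta),\zeta P)$, whose error tends to $0$. ∎

### B.3. Theorem 5, constraint 6

Here and in B.4, we describe a sample by a random experiment with polynomially many outcomes. The reduction lists the outcomes and uses their probabilities as weights. The class is written $\chi=\pm1$.

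By [1,17], there are constants $d$ and $\eta>0$ for which the following is NP-hard. Given a graph with $n_0$ vertices and maximum degree at most $d$, and an integer $k\le n_0$, distinguish whether its least vertex cover has size at most $k$ or at least $k+\eta n_0$. By taking disjoint copies, we may assume that $n_0$ exceeds any given constant.

*Padding.* Let $m$ be an even constant, chosen below, and let $J$ be the number of perfect matchings of $\{1,\dots,m\}$. Put
$$n_1=\lceil2n_0/\min\{\zeta,1-\zeta\}\rceil,\qquad k_1=\lfloor\zeta n_1\rfloor-J.$$
Add $k_1-k$ vertices, each with a loop. Then add isolated vertices until there are $n_1$ vertices, and call the result $G$. Its least cover has size at most $k_1$ in the Yes case, and at least $k_1+3\eta_1n_1$ in the No case. Here $\eta_1>0$ depends only on $\eta$ and $\zeta$.

Any set of vertices can be completed to a cover by adding one vertex for each edge it misses. So in the No case, for large $n_0$, every set of at most $(\zeta+\eta_1)n_1$ vertices misses at least $\eta_1n_1$ edges. This is at least a fraction $\theta=\eta_1/d$ of all edges.

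*The sample.* There are $m$ blocks of predicates, each indexed by the vertices of $G$. There is also one *selector* predicate for each perfect matching of the blocks. Thus $n=mn_1+J$. Make the following choices uniformly:

1. choose a perfect matching of the blocks;
2. independently in each pair, mark one of the two blocks;
3. independently in each marked block, choose an edge of $G$.

The description contains the selector of the matching, and all vertex predicates except the ends of the chosen edges. The class is positive when the number of pairs whose lower-numbered block is marked is even.

*Yes case.* Let $S$ be a cover of size at most $k_1$. Write one clause for each matching and each positive marking. Its body contains the selector and the copies of $S$ in the unmarked blocks. Since $S$ meets every edge, this clause covers exactly the examples with that matching and that marking. The hypothesis has error 0 and uses at most $mk_1+J\le\zeta n$ predicates.

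*No case.* Let $H$ be any $\pm1$-valued function of a set $T$ of at most $\zeta n$ predicates. For large $n_0$, we have $|T|\le(\zeta+\eta_1/2)mn_1$. Call a block *sparse* if $T$ contains at most $(\zeta+\eta_1)n_1$ of its predicates. At least $\alpha m$ blocks are sparse, where $\alpha=\eta_1/(2\zeta+2\eta_1)$.

Condition on the matching. For each pair, let $\mu_0$ and $\mu_1$ be the laws of the values of its predicates in $T$ under the two possible marks. The pairs are independent, and $\chi$ is a product of one sign per pair. Hence
$$|\mathbb E[\chi H\mid\text{matching}]|\le\prod_{\text{pairs}}\tfrac12\|\mu_0-\mu_1\|_1.$$
Every factor is at most 1. If both blocks of a pair are sparse, both laws give probability at least $\theta$ to the pattern "all true". The factor is then at most $1-\theta$.

Expose the matching by repeatedly revealing the partner of an unmatched sparse block. In each of the first $\lfloor\alpha m/4\rfloor$ steps, the partner is sparse with conditional probability at least $\alpha/2$. Therefore
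$$|\mathbb E\chi H|\le(1-\alpha\theta/2)^{\lfloor\alpha m/4\rfloor}.$$
The constants $\alpha$ and $\theta$ do not depend on $m$, so we can choose $m$ to make this at most $2\varepsilon$. The error of $H$ is $(1-\mathbb E\chi H)/2\ge1/2-\varepsilon$. ∎

### B.4. Theorem 5, constraint 7

The *size* of a set of clauses is the number of occurrences of predicates in their bodies.

**Lemma 10.** *For all $C\ge1$ and $\delta>0$, given a sample with $P=N=1/2$ and an integer $k\ge2$, it is NP-hard to distinguish the following cases.*

- *Yes: two clauses of total size $k$ have error 0.*
- *No: every function $g$ of at most $Ck$ predicates, with values in $[-1,1]$, has $|\mathbb E\chi g|\le\delta$.*

**Proof.** A Label Cover instance is a biregular bipartite graph with sides $U$ and $W$, with a map $\pi_{uw}:\Sigma_U\to\Sigma_W$ on each edge. A labeling $\sigma$ satisfies the edge $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. For every $\theta>0$ there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\theta$ of the edges [1,21].

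We may assume that both sides have the same size $M$. To arrange this, replace each vertex by as many copies as there are vertices on the other side, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the optimum is unchanged.

Introduce a predicate $a_{v,\ell,b}$ for each vertex $v$, label $\ell$ of $v$, and bit $b$. Choose uniformly and independently an edge $uw$, a function $f:\Sigma_W\to\{0,1\}$, and a bit $c$. The class is $\chi=(-1)^c$. All predicates are true except
$$a_{u,\ell,f(\pi_{uw}(\ell))}\quad(\ell\in\Sigma_U),\qquad a_{w,\ell,f(\ell)\oplus c}\quad(\ell\in\Sigma_W).$$
Put $k=4M$.

Suppose that $\sigma$ satisfies every edge. Take the two bodies $\bigwedge_v a_{v,\sigma(v),b}$, for $b=0,1$. Exactly two of their predicates are false in any example. These lie in the same body if $c=0$, and in different bodies if $c=1$. The error is therefore 0.

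In the No case, let $\Lambda(v)$ be the set of labels of $v$ that occur in the predicates on which $g$ depends. Call the edge $uw$ *consistent* if $\pi_{uw}(\Lambda(u))$ meets $\Lambda(w)$. Given an inconsistent edge, $g$ depends only on $f$ restricted to $\pi_{uw}(\Lambda(u))$ and on $f\oplus c$ restricted to the disjoint set $\Lambda(w)$. These values are jointly independent of $c$. So $|\mathbb E\chi g|$ is at most the fraction of consistent edges.

Since $\sum_v|\Lambda(v)|\le4CM$, at most a fraction $4C/t$ of the edges have an endpoint with more than $t$ labels. A random labeling from the sets $\Lambda(v)$ satisfies each other consistent edge with probability at least $t^{-2}$. The fraction of consistent edges is thus at most $4C/t+t^2\theta$. Take $t=8C/\delta$ and $\theta=\delta/(2t^2)$. ∎

In this lemma, $k$ may be much smaller than $\zeta$ times the number of predicates. We now force a good hypothesis to repeat its clauses many times.

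*The sample.* Choose $\delta<1$ and $m$ with $\delta+\sqrt{1/m+\delta}\le\varepsilon$. Take a sample from Lemma 10 with $C=4/\delta$, and let $n_0$ be its number of predicates.

Draw $m$ independent examples from it, on disjoint copies of the predicates, with classes $\chi_1,\dots,\chi_m$. Independently, draw a uniform *mode* $(j,i)\in\{1,\dots,m\}\times\{1,\dots,n_0\}$. The new description is the union of the $m$ descriptions and a selector predicate $b_{j,i}$. The new class is $\chi_j$.

So far there are $2mn_0$ predicates. Add predicates that are false in every example until $\lfloor\zeta n\rfloor=mn_0(k+2)$.

*Yes case.* For each mode $(j,i)$, write the two clauses for copy $j$ and add $b_{j,i}$ to both. The hypothesis has error 0 and size $mn_0(k+2)$.

*No case.* Let $h$ be feasible. Ignore the clauses that contain an always false predicate or two different selectors, since they cover nothing. Let $g_0$ be the indicator that no selector-free clause is satisfied. Let $g_{j,i}$ be the indicator that no clause with selector $b_{j,i}$ is satisfied when this selector is set to true. Both are functions of the $m$ descriptions, and
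$$e(h)=\tfrac12+\mathbb E[\chi_j\,g_0\,g_{j,i}].$$

Call a mode *large* if its clauses have total size above $(k+2)/\delta$. At most a fraction $\delta$ of the modes are large. Put $\psi_{j,i}=0$ for large modes, and $\psi_{j,i}=\chi_jg_{j,i}$ for the others.

Let $j\ne j'$, and suppose that neither $(j,i)$ nor $(j',i)$ is large. Condition on all copies other than the $j$th. Then $\psi_{j,i}\psi_{j',i}$ is $\chi_j$ times a function of at most $2(k+2)/\delta\le Ck$ predicates of copy $j$. Lemma 10 gives $|\mathbb E\psi_{j,i}\psi_{j',i}|\le\delta$, and this bound is trivial if one of the modes is large. By the Cauchy–Schwarz inequality, for every $i$,
$$\Big|\mathbb E\Big[g_0\cdot\frac1m\sum_j\psi_{j,i}\Big]\Big|\le\sqrt{1/m+\delta}.$$
Hence $e(h)\ge1/2-\delta-\sqrt{1/m+\delta}\ge1/2-\varepsilon$. ∎

### B.5. Proof of Theorem 6

Suppose that $\alpha/\alpha'+\beta/\beta'\le1$. Minimize the linear function $FPR/\alpha'+FNR/\beta'$ over $L_1$. The minimum is at most 1, so both requested bounds hold.

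Otherwise, choose $\alpha''\in(\alpha',1)$ and $\beta''\in(\beta',1)$ with $\alpha/\alpha''+\beta/\beta''>1$. Take $N=P=1/2$. In the coordinates $(FPR,FNR)$, let $K$ be the corner path from $(0,\beta'')$ to $(\alpha'',0)$. The segment between these endpoints meets $Y=\{FPR<\alpha,\ FNR<\beta\}$. The set $K^+$ avoids $Z=\{FPR\le\alpha',\ FNR\le\beta'\}$. Apply Theorem 4(i). ∎

### B.6. Proof of Theorem 7

(i) The promised hypothesis has $TPR+TNR\ge2\sqrt\gamma$, and so does some member of $L_1$. For that member,
$$TPR\times TNR\ge TPR+TNR-1\ge2\sqrt\gamma-1.$$

Now let $b'>\max\{0,2\sqrt\gamma-1\}$, and choose $b<1$ strictly between these two numbers. Take $N=P=1/2$. In the coordinates $(TPR,TNR)$, let $K$ have vertices $(b,1),(b,b),(1,b)$. The product is at most $b$ on $K^+$. At the midpoint of the two endpoints it is $((1+b)/2)^2>\gamma$. Apply Theorem 4(i) with $Y=\{TPR\times TNR>\gamma\}$ and $Z=\{TPR\times TNR\ge b'\}$.

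(ii) Suppose that mixing does not help, and let $t$ be the best value of $\Gamma$ on $L_1$. Since $h_\top\in L_1$, we have $t\ge\Gamma(N,0)$. For the class weights of the sample, the set $\{\Gamma\le t\}$ is therefore convex. It contains $z(L_1)$, so by Theorem 3(a) it contains $z(h)$ for every $h$.

Suppose that mixing helps a continuous monotone $\Gamma$, with witnesses $u,v,z$. By monotonicity, neither of $u,v$ is coordinatewise below the other. After exchanging them if necessary, there is a corner path $K$ from $u$ to $v$. We have $\Gamma\le\Gamma(u)$ on its first segment and $\Gamma\le\Gamma(v)$ on its second. Choose
$$\max\{\Gamma(u),\Gamma(v),\Gamma(N,0)\}<t'<t<\Gamma(z),$$
and apply Theorem 4(i) with $Y=\{\Gamma>t\}$ and $Z=\{\Gamma\ge t'\}$. ∎
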